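# Debiased Machine Learning with Many Arms: Sharp Growth Limits for Joint Inference after Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Çetin (2025) states a joint central limit theorem for trimmed, cross-fitted treatment effect estimators with $K=o(n^{1/4})$ arms. We determine how many arms joint Gaussian inference can accommodate. If the weighted outcomes have bounded moments of order $q>2$, signed empirical likelihood roots of the debiased scores are jointly Gaussian over rectangles whenever $K(\log K)^{q/(q-2)}=o(n)$. This allows $o(n/\log^2 n)$ arms under fourth moments and $o(n/\log n)$ arms in the bounded case. Matching lower bounds show that these conditions are sharp. The resulting simultaneous intervals have asymptotically exact coverage and attain the efficient length. The main tool is a relative error bound for empirical likelihood that holds over the whole moderate deviation range and is stable under cross-fitting.

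**JEL Codes:** C12, C14, C21, C55

**Keywords:** many treatment arms, double machine learning, trimming, simultaneous inference, empirical likelihood, moderate deviations

## 1 Introduction

Comparisons of schools, hospitals or product variants often involve many arms with few units in each. With $n$ units and $K$ arms of comparable size, an arm has about $\nu=n/K$ observations. Simultaneous intervals require accurate tail probabilities about $\sqrt{2\log K}$ standard errors from the center, and these must come from $\nu$ observations with estimated weights.

Çetin (2025, Theorem 6.2 and Corollary 6.3) studies this problem for the double machine learning (DML) estimator of Chernozhukov et al. (2018), with data-driven trimming in the tradition of Crump et al. (2009). His joint limit assumes fourth moments, first-stage errors $o_p(n^{-1/4})$, trimmed mass $o(n^{-1/2})$, and $K=o(n^{1/4})$. He describes the last condition as a fundamental limit and leaves its relaxation open.

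General high-dimensional theory already goes further. Belloni et al. (2018) and Quintas-Martinez (2022) obtain simultaneous bands for many debiased estimators from Gaussian approximations to sample means. Skewness limits that approach. Normal calibration of $t$-statistics works when $\log K=o(\nu^{1/3})$ (Jing, Shao and Wang, 2003), and bootstrap calibration reaches $\log K=o(\nu^{1/2})$ (Fan, Hall and Yao, 2007). Recent work gives sharp self-normalized limit theorems (Su and Zhao, 2026), Edgeworth corrections for maxima (arXiv:2612.50355), and minimax widths for intervals on many means (arXiv:2612.47154). In the full range $\log K=o(\nu)$, concentration inequalities give conservative intervals (Catoni, 2012; Waudby-Smith and Ramdas, 2024), and Kramer, Kennedy and Opper (2026) give risk bounds for doubly robust estimators under sparsity. We obtain a joint Gaussian limit in that full range, with estimated nuisances and estimated trimming.

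We make three contributions. First, we prove that the signed empirical likelihood root of $\nu$ bounded observations has normal tails with relative error $O((1+x)/\sqrt\nu)$, for all $x$ up to a small multiple of $\sqrt\nu$. The corresponding error for a $t$-statistic is of order $(1+x)^3/\sqrt\nu$.

Second, we carry this bound through cross-fitting and trimming to obtain the joint limit. The product of the first-stage errors and the trimming error need only be $o(\sqrt{K/(n\log K)})$, rather than $o(n^{-1/2})$.

Third, we prove lower bounds. The table summarizes the growth conditions.

| Result | Moments | Number of arms |
|---|---|---|
| Çetin (2025) | four | $o(n^{1/4})$ |
| Limit for $t$-statistics (Proposition 5.6) | bounded | at most $o(n/\log^3 n)$ |
| Theorems 5.1 and 5.5 | $q>2$ | $o(n/(\log n)^{q/(q-2)})$, sharp |
| Theorems 5.1 and 5.5 | bounded | $o(n/\log n)$, sharp |

Several ingredients are borrowed. Empirical likelihood is due to Owen (1988), and Bravo, Escanciano and Van Keilegom (2020) combine it with orthogonal scores. Its interpretation as a parametric likelihood is due to Mykland (1995). Woodroofe (1978) studies large deviations of likelihood ratios in exponential families, Zubkov and Serov (2013) give precise binomial bounds, and Kitamura (2001) treats empirical likelihood on the logarithmic scale. Our proof uses Cramér's change of measure and a concentration argument in the spirit of Chen and Shao (2007). We are not aware of an earlier nonparametric bound with the range and error of Theorem 3.2.

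Section 2 gives the assumptions, Section 3 the score and the tail bounds, and Section 4 the algorithm. Section 5 states the main results and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Setup and Assumptions

We observe i.i.d. $Z_i=(Y_i,D_i,W_i)$, $i\le n$, with $D_i\in\{0,\dots,K\}$. The law may change with $n$, and $K=K_n\to\infty$. Write
$$\nu=n/K,\qquad L=\log K,\qquad \pi_k=P(D=k),$$
$$p_k(W)=P(D=k\mid W),\qquad m_k(W)=E[Y\mid D=k,W].$$
The symbols $E_k$, $\mathrm{Var}_k$ and $\|\cdot\|_{q,k}$ refer to the law given $D=k$, while $\|\cdot\|_2$ is unconditional. Let $\bar\Phi=1-\Phi$. The constants $c,C$ may change from line to line and depend only on the fixed constants in the assumptions.

**Assumption 2.1 (Unconfoundedness and design).** *The potential outcomes are independent of $D$ given $W$. For fixed $c_0,C_0>0$ and all $k$,*
$$p_k>0,\qquad c_0\le K\pi_k\le C_0,\qquad |m_k|\le C_0,\qquad \mathrm{Var}(Y\mid D,W)\ge c_0 .$$

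Let $T(W)\in\{0,1\}$ indicate the target population, with $ET\ge c_0$. The parameters are
$$\mu_k=E[Tm_k]/ET,\qquad \theta_k=\mu_k-\mu_0 .$$
For $T\equiv1$, $\theta_k$ is the average treatment effect. Otherwise it is the trimmed effect that Çetin calls the GOATE. The true weight is $w_k=T/(Kp_k)$.

A *fit* consists of functions $\hat m_k,\hat p_k$ for all arms and an indicator $\hat T$, for example $\hat T=\mathbf 1\{\min_kK\hat p_k\ge\tau\}$. Its weights are $\hat w_k=\hat T/(K\hat p_k)$. Norms and moments of fitted functions hold the fit fixed. We consider two schemes.

- **Cross-fitting.** The sample is divided in advance into a fixed number $J\ge2$ of folds, equal in size up to rounding. For each fold and each $\tau$ in a grid of bounded cardinality, a fit is computed from the other folds. The selected grid value $\hat\tau$ may be any function of the data, including the outcomes. The indicator $T$ is nonrandom.
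- **Pilot fitting.** One fit, including its trimming rule, is computed in any way from an independent pilot sample. The main sample is a single fold. The indicator $T$ may depend on the pilot, so $T=\hat T$ is allowed.

**Assumption 2.2 (Moments).** *Fix $q\in(2,\infty]$ and a sequence $M=M_n\ge1$. With probability tending to one, every fit satisfies, for all $k$,*
$$|\hat m_k|\le C_0,\qquad E\hat T\ge c_0,\qquad c_0\le E_k\hat w_k\le C_0,\qquad \|\hat w_k(1+|Y|)\|_{q,k}\le M. \tag{1}$$
*Under cross-fitting, the true functions $(m_k,T,w_k)$ also satisfy (1).*

A growing $M$ accommodates weak overlap. If $Y$ has bounded conditional $q$th moments, trimming at $\tau\le1$ gives $M\le C\tau^{-(1-1/q)}$.

Since propensities are of order $1/K$, we measure their errors in relative terms, as do Kramer, Kennedy and Opper (2026). Define
$$e_k=\|\hat T(\hat m_k-m_k)\|_2\,\|\hat T(p_k/\hat p_k-1)\|_2+E|\hat T-T| .$$

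**Assumption 2.3 (First-stage rates).** *There are $a_n>0$ with $a_n\sqrt{\nu L}\to0$ such that the following holds.*

*(i) Under cross-fitting, there are $\rho_n$ with $M\rho_nL\to0$ such that, with probability tending to one, all fits and arms satisfy $e_k\le a_n$ and*
$$\|(\hat w_k-w_k)(1+|Y|)\|_{2,k}+\|\hat w_k(\hat m_k-m_k)\|_{2,k}+\|\hat T(\hat m_k-m_k)\|_2\le\rho_n .$$

*(ii) Under pilot fitting, there are pilot events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ and $\max_kE[\mathbf 1_{\mathcal E_n}\exp(e_k/a_n)]\le3$, the expectation being over the pilot. In this case we set $\rho_n=0$.*

**Remark 2.1 (Attainability).** For bounded $M$, part (i) asks only for individual errors $o(1/\log K)$ in addition to the bound on $e_k$. Part (ii) imposes no individual rate, and it holds automatically when the propensities are known and $T=\hat T$.

Part (ii) also permits separate models for each arm. Take $T=\hat T$ and a pilot of size $n_0$. Suppose both factors in $e_k$ have sub-Gaussian norm $O(\sqrt{K/n_0})$, the parametric rate within an arm. Then $a_n=CK/n_0$ works. Whenever $K\log K=o(n)$, the requirement on $a_n$ is met by some $n_0=o(n)$.

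## 3 Orthogonal Scores and Likelihood Roots

### 3.1 An arm-specific score

Let $\tilde m_k=E[\hat T\hat m_k]/E\hat T$. We use a normalized form of the augmented inverse propensity weighted (AIPW) score, evaluated only on the units of arm $k$.

**Lemma 3.1 (Product bias).** *Under Assumption 2.1 and (1),*
$$\big|E_k[\hat w_k(Y-\hat m_k+\tilde m_k-\mu_k)]\big|\le Ce_k,\qquad |\tilde m_k-\mu_k|\le C\{\|\hat T(\hat m_k-m_k)\|_2+e_k\}.$$

*Proof.* Let $\mu_k'=E[\hat Tm_k]/E\hat T$. Then
$$|\mu_k'-\mu_k|=|E[(\hat T-T)(m_k-\mu_k)]|/E\hat T\le CE|\hat T-T|.$$
This and Cauchy–Schwarz give the second bound. The function $g=m_k-\hat m_k+\tilde m_k-\mu_k'$ satisfies $E[\hat Tg]=0$ and $\|\hat Tg\|_2\le\|\hat T(\hat m_k-m_k)\|_2$. The mean in the first bound equals
$$(K\pi_k)^{-1}E[\hat T(p_k/\hat p_k-1)g]+(\mu_k'-\mu_k)E_k\hat w_k,$$
and Cauchy–Schwarz completes the proof. □

### 3.2 Normal tails for the likelihood root

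For $y\in\mathbb R^N$ let $\ell_y(\lambda)=\sum_i\log(1+\lambda y_i)$, where the logarithm of a nonpositive number is $-\infty$. The signed empirical likelihood root is
$$r(y)=\Big\{2\sup_{\lambda\ge0}\ell_y(\lambda)\Big\}^{1/2}-\Big\{2\sup_{\lambda\le0}\ell_y(\lambda)\Big\}^{1/2}.$$
By concavity at most one term is nonzero, and $r(y)$ has the sign of $\sum_iy_i$. The function $r$ is odd, invariant under positive scaling, and nondecreasing in each $y_i$.

**Theorem 3.2 (Relative error).** *Let $\xi_1,\dots,\xi_N$ be independent, with $E\xi_i=0$, $\sum_iE\xi_i^2=1$ and $|\xi_i|\le b$. There are absolute constants $c,C>0$ such that*
$$\left|\frac{P\{r(\xi)\ge x\}}{\bar\Phi(x)}-1\right|\le C(1+x)b\qquad\text{whenever }x>0\text{ and }(1+x)b\le c .$$

**Proposition 3.3 (Stability under cross-fitting).** *In Theorem 3.2, let $\xi_i$ be a function of $Z_i$, where $Z_0,Z_1,\dots,Z_N$ are independent. Partition $\{1,\dots,N\}$ into $J$ folds. Suppose each fold splits into two blocks, each with $\sum E\xi_i^2\ge\kappa>0$. Let $\mathcal T_j$ consist of $Z_0$ and the observations outside fold $j$.*

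*For $i$ in fold $j$, let $\tilde\xi_i$ be a function of $(Z_i,\mathcal T_j)$ with $|\tilde\xi_i|\le b$. Suppose that almost surely, for every $j$,*
$$\sum_{i\in\text{fold }j}\big|E[\tilde\xi_i\mid\mathcal T_j]\big|\le\beta,\qquad \sum_{i\in\text{fold }j}E[(\tilde\xi_i-\xi_i)^2\mid\mathcal T_j]\le\rho^2 .$$
*Put $\Delta=(1+x)(b+\beta)+(1+x)^2\rho$. If $x>0$, $(1+x)b\le c$ and $\rho\le c$, then*
$$P\big(\{r(\tilde\xi)\ge x\}\,\triangle\,\{r(\xi)\ge x\}\big)\le C\Delta e^{C\Delta}\,\bar\Phi(x),$$
*where $c,C$ depend only on $J$ and $\kappa$.*

*Proof Sketch.* The product $\prod_i(1+\lambda\xi_i)$ is a probability density, so it gives an exact change of measure with no skewness correction. Near the boundary of the tail event, the maximized likelihood is close to its value at one nonrandom $\lambda$. Appendix A.2 proves both results. □

## 4 Estimator & Algorithm

Set $B=M\nu^{1/q}$, with $1/\infty=0$.

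**Algorithm 1 (Likelihood-root DML with trimming).**

1. Compute the fits and select the trimming rule. Evaluate each unit with the fit assigned to its fold.
2. In each fold, compute $\bar m_k=\sum_i\hat T(W_i)\hat m_k(W_i)/\sum_i\hat T(W_i)$, summing over all units of the fold.
3. For each unit with $D_i=k$, form
$$\hat\omega_i=\min\Big\{\hat w_k(W_i),\frac{B}{1+|Y_i|}\Big\},\qquad \hat X_i(u)=\hat\omega_i\{Y_i-\hat m_k(W_i)+\bar m_k-u\}.$$
4. Let $\hat\mu_k$ solve $\sum_{i:D_i=k}\hat X_i(u)=0$, and let $\hat\theta_k=\hat\mu_k-\hat\mu_0$.
5. Compute $\hat r_k(u)=r\big((\hat X_i(u))_{i:D_i=k}\big)$ and $I_k(z)=\{u:|\hat r_k(u)|\le z\}$.

The function $\hat r_k$ is nonincreasing, so $I_k(z)$ is an interval. When $q=\infty$, the cap in step 3 is inactive under (1), and $\hat\mu_k$ is a normalized AIPW estimator. Zero denominators occur with vanishing probability and may be handled arbitrarily.

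## 5 Asymptotic Theory & Inference

### 5.1 Joint Gaussian limit with data-driven trimming

A rectangle is a product of intervals, possibly unbounded. Let $G=(G_0,\dots,G_K)$ have independent standard normal coordinates.

**Theorem 5.1 (Many-arm central limit theorem).** *Let Assumptions 2.1–2.3 hold under either scheme, and suppose*
$$\delta_n:=M\sqrt{\log K}\,(K/n)^{1/2-1/q}\to0 .$$
*Then*
$$\sup_{A\text{ a rectangle}}\Big|P\big\{(\hat r_k(\mu_k))_{k=0}^K\in A\big\}-P(G\in A)\Big|\to0. \tag{2}$$
*For bounded $M$ the growth condition is $K(\log K)^{q/(q-2)}=o(n)$. When $q=\infty$ it is $K\log K=o(n)$.*

*Proof Sketch.* Given the assignments, oracle roots from different arms are independent, and Theorem 3.2 controls their tails. Proposition 3.3 shows that estimation changes each tail event by a vanishing fraction of its probability. The averages $\bar m_k$ use all arms, so their noise is smaller by a factor $K^{-1/2}$. See Appendix A.3. □

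### 5.2 Simultaneous intervals and efficiency

Define a reference weight and residual by
$$(w_k^\circ,\varepsilon_k^\circ)=\begin{cases}(w_k,\;Y-m_k)&\text{under cross-fitting},\\ (\hat w_k,\;Y-\hat m_k+\tilde m_k-\mu_k)&\text{under pilot fitting},\end{cases}$$
and let
$$s_k^2=\frac{\mathrm{Var}_k(w_k^\circ\varepsilon_k^\circ)}{n\pi_k(E_kw_k^\circ)^2}.$$
Under cross-fitting,
$$ns_k^2=E\big[T\,\mathrm{Var}(Y\mid D=k,W)/p_k\big]/(ET)^2. \tag{3}$$
This is at least $cK$. It differs from the variance of the efficient influence function for $\mu_k$ by the bounded term $E[T(m_k-\mu_k)^2]/(ET)^2$.

**Theorem 5.2 (Uniform linearization).** *Under the conditions of Theorem 5.1 with $M$ bounded, the following holds with probability tending to one. For all $k$ and all $u,u'$ within $5\sqrt L\,s_k$ of $\mu_k$,*
$$\hat r_k(u)-\hat r_k(u')=\{1+O(\delta_n+\rho_n)\}\,(u'-u)/s_k, \tag{4}$$
*with a uniform constant. Outside this window, $|\hat r_k(u)|>2\sqrt L$.*

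**Corollary 5.3 (Exact simultaneous coverage).** *Fix $\alpha\in(0,1)$.*

*(i) Under the conditions of Theorem 5.1, if $\{2\Phi(z_K)-1\}^{K+1}=1-\alpha$, then $P\{\mu_k\in I_k(z_K)\text{ for all }k\}\to1-\alpha$.*

*(ii) Under the conditions of Theorem 5.2, let $z=\Phi^{-1}(1-\alpha/2)$ and*
$$\mathcal C_k=\{u-u_0:\ u\in I_k(\sqrt{2L}),\ u_0\in I_0(z)\}.$$
*Then $P\{\theta_k\in\mathcal C_k\text{ for all }k\ge1\}\to1-\alpha$. Uniformly in $k$, the length of $\mathcal C_k$ is $2\sqrt{2L}\,s_k\{1+o_p(1)\}$.*

As in Dunnett's (1955) Gaussian procedure, the shared control is paid for only once, so its variance does not enter the leading length.

The point estimator itself has a joint limit at a further logarithmic cost. This is the direct counterpart of Çetin's Corollary 6.3.

**Corollary 5.4 (Joint limit of the estimator).** *Suppose the conditions of Theorem 5.2 hold under cross-fitting, and $\delta_nL\to0$. Then the laws of $(\hat\theta_k-\theta_k)_{k\ge1}$ and $(s_kG_k-s_0G_0)_{k\ge1}$ differ by $o(1)$ uniformly over rectangles. The growth condition is $K\log^6K=o(n)$ for $q=4$ and $K\log^3K=o(n)$ for $q=\infty$.*

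### 5.3 Sharpness

Let $\mathcal P_q$ be the model with no covariates, $\pi_k=1/(K+1)$, $\|Y\|_{q,k}\le2$ and $\mathrm{Var}_k(Y)\ge1/2$. Here the regression fit cancels from Algorithm 1 and the propensities are known. Theorems 5.1 and 5.2 hold along every sequence of laws, hence uniformly over $\mathcal P_q$, under the growth condition alone.

Pure noise would satisfy (2), so a lower bound must require that the statistics react to the hypothesized mean. Call data-dependent nonincreasing functions $g_0,\dots,g_K$ *responsive* if, for some $c>0$ and with probability tending to one uniformly over the model,
$$g_k(u)-g_k(u')\ge c\sqrt\nu\,(u'-u)$$
for all $k$ and all $u<u'$ at which both values lie in $[-2\sqrt L,2\sqrt L]$. Such functions may pool information across arms in any way. The roots $\hat r_k$ are responsive by Theorem 5.2.

**Theorem 5.5 (Lower bounds).**

*(a) If $K\log K\ne o(n)$, there is $t>0$ such that*
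$$\limsup_n\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P_\infty}P\Big\{\max_k|\tilde\theta_k-\theta_k|\ge t\Big\}=1 .$$
*Hence no uniformly valid simultaneous intervals have uniformly vanishing lengths.*

*(b) Let $2<q<\infty$ and $K\log K=o(n)$. If a responsive family satisfies (2) uniformly over $\mathcal P_q$, with $g_k$ in place of $\hat r_k$, then $K(\log K)^{q/(q-2)}=o(n)$.*

*(c) Let $K\log K=o(n)$. Let $P$ satisfy Assumption 2.1 with $Y$ and all $w_k$ uniformly bounded, and define $s_k$ by (3). For each $\epsilon\in(0,1)$ there is a finite family of laws $P_\chi$, with the same law of $(D,W)$ and $dP_\chi/dP\to1$ uniformly, such that*
$$\inf_{\tilde\theta}\max_\chi P_\chi\Big\{\max_k|\tilde\theta_k-\theta_k(P_\chi)|/s_k\ge(1-\epsilon)\sqrt{2L}\Big\}\to1 .$$

Applied to interval midpoints, part (c) shows that the cross-fitted length in Corollary 5.3(ii) is locally minimax, including its constant. Parts (a) and (c) use a standard product-prior argument. Part (b) uses a rare large outcome, a device familiar from Devroye et al. (2016).

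The last result records, for this setting, the known skewness barrier that makes a change of statistic necessary.

**Proposition 5.6 (Failure of Wald statistics).** *Consider the design of $\mathcal P_\infty$ with Bernoulli$(1/4)$ outcomes. Let $t_k$ be the studentized AIPW statistic for $\mu_k$, computed with the true nuisances. If $K\log K=o(n)$ but $K\log^3K\neq o(n)$, then (2) holds for the likelihood roots and fails for $(t_k)$.*

## 6 Conclusion

The restriction $K=o(n^{1/4})$ is not a limit of inverse propensity weighting. With bounded weighted outcomes, joint Gaussian inference is possible up to $K=o(n/\log n)$, beyond which uniformly consistent estimation is impossible. With $q$ moments, the boundary for responsive statistics is $K(\log K)^{q/(q-2)}=o(n)$. These results concern rectangles, independent units, and a growing number of discrete arms with comparable shares. We do not treat continuous doses or clustered sampling.

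## References

arXiv:2612.47154: "Optimal Widths of Simultaneous Confidence Intervals for High-Dimensional Means."

arXiv:2612.50355: "Edgeworth Expansions for High-Dimensional Maxima: Higher-Order Inference from Pooled Moments."

Belloni, A., V. Chernozhukov, D. Chetverikov, and Y. Wei (2018): "Uniformly Valid Post-Regularization Confidence Regions for Many Functional Parameters in Z-Estimation Framework," *Annals of Statistics*, 46, 3643–3675.

Bravo, F., J. C. Escanciano, and I. Van Keilegom (2020): "Two-Step Semiparametric Empirical Likelihood Inference," *Annals of Statistics*, 48, 1–26.

Catoni, O. (2012): "Challenging the Empirical Mean and Empirical Variance: A Deviation Study," *Annales de l'IHP, Probabilités et Statistiques*, 48, 1148–1185.

Çetin, T. (2025): "Debiased Machine Learning for Contamination-Free Causal Estimation with Discrete and Continuous Treatments," working paper.

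Chen, L. H. Y. and Q.-M. Shao (2007): "Normal Approximation for Nonlinear Statistics Using a Concentration Inequality Approach," *Bernoulli*, 13, 581–599.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21, C1–C68.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017): "Central Limit Theorems and Bootstrap in High Dimensions," *Annals of Probability*, 45, 2309–2352.

Crump, R., V. J. Hotz, G. Imbens, and O. Mitnik (2009): "Dealing with Limited Overlap in Estimation of Average Treatment Effects," *Biometrika*, 96, 187–199.

Devroye, L., M. Lerasle, G. Lugosi, and R. Oliveira (2016): "Sub-Gaussian Mean Estimators," *Annals of Statistics*, 44, 2695–2725.

Dunnett, C. W. (1955): "A Multiple Comparison Procedure for Comparing Several Treatments with a Control," *Journal of the American Statistical Association*, 50, 1096–1121.

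Fan, J., P. Hall, and Q. Yao (2007): "To How Many Simultaneous Hypothesis Tests Can Normal, Student's t or Bootstrap Calibration Be Applied?" *Journal of the American Statistical Association*, 102, 1282–1288.

Jing, B.-Y., Q.-M. Shao, and Q. Wang (2003): "Self-Normalized Cramér-Type Large Deviations for Independent Random Variables," *Annals of Probability*, 31, 2167–2215.

Kitamura, Y. (2001): "Asymptotic Optimality of Empirical Likelihood for Testing Moment Restrictions," *Econometrica*, 69, 1661–1672.

Kramer, P., E. H. Kennedy, and I. M. Opper (2026): "Causal Inference with High-Dimensional Treatments," arXiv:2602.21423.

Mykland, P. A. (1995): "Dual Likelihood," *Annals of Statistics*, 23, 396–421.

Owen, A. B. (1988): "Empirical Likelihood Ratio Confidence Intervals for a Single Functional," *Biometrika*, 75, 237–249.

Quintas-Martinez, V. (2022): "Finite-Sample Guarantees for High-Dimensional DML," arXiv:2206.07386.

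Su, Z.-Y. and Y.-K. Zhao (2026): "Sharp High-Dimensional Self-Normalized Central Limit Theorems," arXiv:2611.31060.

Waudby-Smith, I. and A. Ramdas (2024): "Estimating Means of Bounded Random Variables by Betting," *Journal of the Royal Statistical Society B*, 86, 1–27.

Woodroofe, M. (1978): "Large Deviations of Likelihood Ratio Statistics with Applications to Sequential Testing," *Annals of Statistics*, 6, 72–84.

Zubkov, A. M. and A. A. Serov (2013): "A Complete Proof of Universal Inequalities for the Distribution Function of the Binomial Law," *Theory of Probability and Its Applications*, 57, 539–544.

## A Proofs of Main and Auxiliary Results

### A.1 Standard inequalities

Let $S$ be a sum of independent variables, each bounded by $a$ in absolute value, and let $\varsigma^2=\mathrm{Var}(S)$.

**(F1) Berry–Esseen.** The distribution function of $S$ is within $Ca/\varsigma$ of that of $N(ES,\varsigma^2)$. In particular, an interval of length $h$ has probability at most $C(h+a)/\varsigma$.

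**(F2) Bernstein.** If $|t|a$ is bounded, then $Ee^{t(S-ES)}\le e^{Ct^2\varsigma^2}$. For $t>0$, $|S-ES|\le C(\varsigma\sqrt t+at)$ with probability at least $1-2e^{-t}$.

**(F3) Nonnegative summands.** If the summands are nonnegative, then $Ee^{S/a}\le e^{2ES/a}$. Hence $S\le2ES+at$ with probability at least $1-e^{-t}$.

### A.2 Proof of Theorem 3.2 and Proposition 3.3

Write $\ell=\ell_\xi$ and $\tilde\ell=\ell_{\tilde\xi}$. For the theorem take $\tilde\xi=\xi$. Throughout, $(1+x)b$ and $\rho$ are sufficiently small. We use $e^{-x^2/2}\le C(1+x)\bar\Phi(x)$.

**Step 1. Change of measure.** Let $P_\lambda$ have density $e^{\ell(\lambda)}=\prod_i(1+\lambda\xi_i)$. The observations remain independent under $P_\lambda$. Taylor expansion gives
$$E_\lambda\ell(\lambda)=\sum_iE[(1+\lambda\xi_i)\log(1+\lambda\xi_i)]=\tfrac12\lambda^2\{1+O(\lambda b)\}.$$
By continuity we can fix $\lambda=x\{1+O(xb)\}\in[x/2,2x]$ with $E_\lambda\ell(\lambda)=x^2/2$. Put $U=\ell(\lambda)-x^2/2$. For every event $A$,
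$$P(A)=e^{-x^2/2}E_\lambda[e^{-U}\mathbf 1_A]. \tag{5}$$

Under $P_\lambda$, $U$ is a sum of independent centered terms bounded by $Cxb$. The $i$th term has variance $x^2E\xi_i^2\{1+O(xb)\}$, so $U$ has standard deviation $\varsigma=x\{1+O(xb)\}$. Let
$$\Psi(v)=\int_0^\infty e^{-vu}\,d\Phi(u)=e^{v^2/2}\bar\Phi(v).$$
The function $e^{-u}\mathbf 1\{u\ge0\}$ has total variation 2, so (F1) gives $E_\lambda[e^{-U}\mathbf 1\{U\ge0\}]=\Psi(\varsigma)+O(b)$. Since $|\Psi'(v)|\le C(1+v)^{-2}$, we have $\Psi(\varsigma)=\Psi(x)+O(b)$. Therefore
$$P(U\ge0)=\bar\Phi(x)+O(be^{-x^2/2}). \tag{6}$$

**Step 2. A deterministic comparison.** Let $\mathcal V$ be the event that both $\sum\xi_i^2$ and $\sum\tilde\xi_i^2$ lie in $[1/2,2]$. It holds if $|\sum\xi_i^2-1|\le1/10$ and $\sum(\tilde\xi_i-\xi_i)^2\le1/100$. Apply (F2) to the first sum, and (F3) conditionally on $\mathcal T_j$ to each fold of the second. This gives
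$$P(\mathcal V^c)\le Ce^{-c/b^2}\le Cbe^{-x^2/2}. \tag{7}$$
On $\mathcal V$, both $\ell''$ and $\tilde\ell''$ lie in $[-4,-1/4]$ throughout $[0,2x]$. Define
$$R=\ell'(\lambda)-U/\lambda,\qquad H=\int_0^{2x}|\tilde\ell'(t)-\ell'(t)|\,dt .$$
Then $|\tilde\ell-\ell|\le H$ on $[0,2x]$. We claim that on $\mathcal V$,
$$\{r(\tilde\xi)\ge x\}\,\triangle\,\{U\ge0\}\subset\{|U|\le C(H+R^2)\}. \tag{8}$$

If $U\ge H$, then $\tilde\ell(\lambda)\ge x^2/2$, so $r(\tilde\xi)\ge x$. It remains to treat the case $r(\tilde\xi)\ge x$ and $U<0$.

In that case some $t\in[0,2x]$ satisfies $\tilde\ell(t)\ge x^2/2$. Indeed, if $\tilde\ell'(2x)\le0$, the supremum over $[0,\infty)$ is attained in $[0,2x]$. Otherwise $\tilde\ell'(t)\ge(2x-t)/4$ there, and $\tilde\ell(2x)\ge x^2/2$. For this $t$, strong concavity gives
$$-H\le\ell(t)-\frac{x^2}2\le U+\Big(\frac U\lambda+R\Big)(t-\lambda)-\frac{(t-\lambda)^2}8\le\frac{Ut}\lambda+4R^2-\frac{(t-\lambda)^2}{16}.$$
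If $t\ge\lambda/2$, then $|U|\le2(H+4R^2)$. If $t<\lambda/2$, then $\lambda^2\le64(H+4R^2)$. Moreover $\tilde\ell'(0)>0$ implies $\tilde\ell(\lambda)\ge-2\lambda^2$, so $U\ge-H-4\lambda^2$. This proves (8).

**Step 3. The term $R$.** Since $E_\lambda\ell'(\lambda)=\sum E\xi_i=0$, we have $R=\sum_i(\zeta_i-E_\lambda\zeta_i)$, where
$$\zeta_i=\frac{\xi_i}{1+\lambda\xi_i}-\frac{\log(1+\lambda\xi_i)}\lambda,\qquad|\zeta_i|\le C\lambda\xi_i^2 .$$
Under $P_\lambda$, $Q=R/(\lambda b)$ is thus a centered sum with terms bounded by $Cb$ and variance at most $C$. On $\mathcal V$ we have $|Q|\le C/b$.

For $|t|\le1/b$, tilt $P_\lambda$ further by $e^{tQ}$. By (F2) the normalizing constant is at most $e^{Ct^2}$. The new law is a product law whose coordinate densities relative to $P_\lambda$ are bounded below by a constant. Hence $U$ still has variance at least $c\lambda^2$, and (F1) yields
$$E_\lambda[e^{tQ}\mathbf 1\{|U|\le h\}]\le Ce^{Ct^2}(h/\lambda+b).$$
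For integers $0\le j\le C/b$, take $t=\pm c'j$ with $c'$ small. Then
$$P_\lambda(|Q|\ge j,\ |U|\le h)\le Ce^{-cj^2}(h/\lambda+b).$$
Split according to $j\le|Q|<j+1$ and put $h_j=C\lambda^2b^2(j+1)^2$. Because $\lambda b$ is small, (5) gives
$$P(\mathcal V,\ |U|\le CR^2)\le Ce^{-x^2/2}\sum_je^{h_j-cj^2}(h_j/\lambda+b)\le Cbe^{-x^2/2}. \tag{9}$$
With $H=0$, equations (6)–(9) prove Theorem 3.2.

**Step 4. The term $H$.** For each of the $2J$ blocks $\mathcal B$, define
$$d_i(t)=\frac{\tilde\xi_i-\xi_i}{(1+t\tilde\xi_i)(1+t\xi_i)},\qquad S_{\mathcal B}(t)=\sum_{i\in\mathcal B}d_i(t),\qquad H_{\mathcal B}=\int_0^{2x}|S_{\mathcal B}(t)|\,dt .$$
Then $H\le\sum_{\mathcal B}H_{\mathcal B}$. The variable $H_{\mathcal B}$ does not depend on the other block of the same fold. That other block contributes variance at least $cx^2$ to $U$ under $P_\lambda$. Conditioning on everything outside it, (5) and (F1) give
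$$P(|U|\le CH_{\mathcal B})\le Ce^{-x^2/2}E_\lambda\big[e^{CH_{\mathcal B}}(H_{\mathcal B}/x+b)\big]. \tag{10}$$

Let $\mathcal B$ lie in fold $j$. Given $\mathcal T_j$, its terms $d_i(t)$ are independent under $P_\lambda$. They satisfy
$$|d_i(t)|\le2|\tilde\xi_i-\xi_i|,\qquad|d_i(t)-(\tilde\xi_i-\xi_i)|\le Cx|\tilde\xi_i-\xi_i|(|\xi_i|+|\tilde\xi_i|).$$
Also $E_\lambda[d_i\mid\mathcal T_j]=E[(1+\lambda\xi_i)d_i\mid\mathcal T_j]$. By Cauchy–Schwarz, $S_{\mathcal B}(t)$ has conditional mean at most $\beta+Cx\rho$ in absolute value and conditional variance at most $C\rho^2$. Applying (F2) and Jensen's inequality in $t$, we obtain for each fixed $C_1$
$$E_\lambda e^{C_1H_{\mathcal B}}\le2e^{C\Delta},\qquad\{E_\lambda(H_{\mathcal B}/x)^2\}^{1/2}\le C\{\beta+(1+x)\rho\}.$$
By Cauchy–Schwarz again, (10) is at most $C\Delta e^{C\Delta}\bar\Phi(x)$. Combine this with (7)–(9), applied to both $\tilde\xi$ and $\xi$, to obtain Proposition 3.3. □

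### A.3 Proof of Theorem 5.1

Note that $\delta_n=B\sqrt{L/\nu}$. Hence $L=o(\nu)$ and $ML\le\delta_n\sqrt{\nu L}$.

**Step 1. Reductions.** Under cross-fitting, replace any fit that violates Assumption 2.2 or 2.3(i) by the true functions. The replacement depends only on that fit's training data, and it changes nothing with probability tending to one. Put $\bar e_k=a_n$ under cross-fitting and $\bar e_k=e_k$ under pilot fitting.

Let $\mathcal F$ be generated by $D_1,\dots,D_n$ and the pilot, if there is one. Let $N_k$ be the size of arm $k$. Let $\Omega_0\in\mathcal F$ be the event on which:

- every arm has $(n\pi_k/J)\{1+O(\sqrt{L/\nu})\}$ units in every fold;
- under pilot fitting, $\mathcal E_n$ and (1) hold and $\max_k\bar e_k\le2a_nL$.

By (F2), Markov's inequality and a union bound, $P(\Omega_0)\to1$.

Given the training data, $\hat T(\hat m_k-\tilde m_k)$ is bounded with mean zero, and $E\hat T\ge c_0$. By (F2) and a union bound, with probability tending to one,
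$$|\bar m_k-\tilde m_k|\le h_n:=C\sqrt{L/n}\quad\text{for all arms and fits}. \tag{11}$$
Let $\Omega$ be the intersection of this event with $\Omega_0$.

Consider any weight $w$ such that $F=w(1+|Y|)$ has $\|F\|_{q,k}\le M$. Its capped version $\omega$ satisfies $(w-\omega)(1+|Y|)=(F-B)_+$, and
$$E_k(F-B)_+\le B/\nu,\qquad E_k(F-B)_+^2\le B^2/\nu. \tag{12}$$

**Step 2. Comparison with independent roots.** Condition on $\mathcal F$ and work on $\Omega_0$. Let $\omega_k^\circ$ be the capped reference weight, and put $X_k^\circ=\omega_k^\circ\varepsilon_k^\circ$ and $\sigma_k^2=\mathrm{Var}_k(X_k^\circ)$. We have
$$\mathrm{Var}_k(w_k^\circ\varepsilon_k^\circ)\ge c_0E_k(w_k^\circ)^2\ge c_0^3,$$
so (12) gives $\sigma_k\ge c$ for large $n$. For $D_i=k$, define
$$\xi_i=\frac{X_k^\circ(Z_i)-E_kX_k^\circ}{\sigma_k\sqrt{N_k}},\qquad\tilde\xi_i^\pm=\frac{\hat\omega_i\{Y_i-\hat m_k(W_i)+\tilde m_k-\mu_k\pm h_n\}}{\sigma_k\sqrt{N_k}},$$
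the latter for each fixed grid value. All these variables are bounded by $b=CB/\sqrt\nu$. The roots $r_k=r((\xi_i)_{i:D_i=k})$ are independent given $\mathcal F$.

Apply Proposition 3.3 to arm $k$, placing the data of the other arms in $Z_0$. By Lemma 3.1 and (12), we may take
$$\beta=C\sqrt\nu\,(\bar e_k+h_n+B/\nu),\qquad\rho=C\{M(\rho_n+\bar e_k+h_n)+B/\nu\}. \tag{13}$$
To verify $\rho$ under cross-fitting, write the difference of the numerators as
$$(\hat\omega-\omega_k^\circ)(Y-m_k)+\hat\omega(m_k-\hat m_k)+\hat\omega(\tilde m_k-\mu_k\pm h_n)+E_kX_k^\circ .$$
Then use $|\hat\omega-\omega_k^\circ|\le|\hat w_k-w_k|$, $\hat\omega\le\hat w_k$ and $|E_kX_k^\circ|\le CB/\nu$. Under pilot fitting the difference is $\pm h_n\hat\omega+E_kX_k^\circ$, and $|E_kX_k^\circ|\le C(\bar e_k+B/\nu)$.

On $\Omega_0$, $\rho\to0$ uniformly in $k$. For $0<x\le2\sqrt L$, the quantity $\Delta$ is at most
$$\Delta_k=C\{\delta_n+M\rho_nL+L/\sqrt K+\sqrt{\nu L}\,\bar e_k\}=o(1)\,(1+\bar e_k/a_n).$$
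Assumption 2.3 therefore gives $\max_kE[\mathbf 1_{\Omega_0}\Delta_ke^{C\Delta_k}]\to0$.

Write $\hat r_k=\hat r_k(\mu_k)$. On $\Omega$, monotonicity and (11) give $r(\tilde\xi^-)\le\hat r_k\le r(\tilde\xi^+)$ at the selected grid value. Take a union bound over the grid and the two signs, and apply Theorem 3.2 to $r_k$. We obtain positive $\epsilon_n\to0$ such that, for all $k$ and all half-lines $\mathcal H=[x,\infty]$ with $0<x\le2\sqrt L$,
$$P\big(\Omega\cap(\{\hat r_k\in\mathcal H\}\triangle\{r_k\in\mathcal H\})\big)\le\epsilon_nP(G_0\in\mathcal H)+CK^{-2}, \tag{14}$$
$$\big|P(r_k\in\mathcal H\mid\mathcal F)-P(G_0\in\mathcal H)\big|\le\epsilon_nP(G_0\in\mathcal H)+CK^{-2}\quad\text{on }\Omega_0. \tag{15}$$

These bounds extend to all half-lines. Lower tails follow by changing signs. Open endpoints, including zero, follow by monotone limits. Tails beyond $2\sqrt L$ have probability $O(K^{-2})$, since $\bar\Phi(2\sqrt L)\le K^{-2}$. Every remaining half-line is the complement of one already treated and has at least as much Gaussian mass. By addition, (14) and (15) also hold for complements of intervals.

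**Step 3. Rectangles.** Let $A=\prod_kA_k$, $\gamma_k=P(G_k\notin A_k)$ and $\gamma_k'=P(r_k\notin A_k\mid\mathcal F)$. On $\Omega_0$, telescoping and (15) give
$$\Big|\prod_k(1-\gamma_k')-\prod_k(1-\gamma_k)\Big|\le\sum_k|\gamma_k'-\gamma_k|\prod_{l<k}(1-\gamma_l)\le\epsilon_n+C/K .$$
By conditional independence and (14), the error in (2) at $A$ is at most $\epsilon_n\sum_k\gamma_k+o(1)$, uniformly in $A$.

Put $\Lambda=\epsilon_n^{-1/2}$. The error is $o(1)$ if $\sum_k\gamma_k\le\Lambda+1$. Otherwise, drop constraints until the remaining sum lies in $[\Lambda,\Lambda+1]$. Applying the bound to this larger rectangle shows that both probabilities of $A$ are at most $e^{-\Lambda}+o(1)$. □

### A.4 Proof of Theorem 5.2

Put $\eta=\delta_n+\rho_n$. Since $M$ is bounded, $s_k\asymp\nu^{-1/2}$, and $\rho\le C\eta$ in (13). Apply (F2) and (F3) fold by fold with $t=3L$, and take a union bound. With probability tending to one, in every arm,
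$$\sum\xi_i^2=1+O(\eta),\qquad\sum(\tilde\xi_i^+-\xi_i)^2=O(\eta^2),$$
$$N_k^{-1}\sum\hat\omega_i=E_kw_k^\circ+O(\eta),\qquad N_k^{-1}\sum\hat\omega_i^2=O(1).$$
By Theorem 5.1 we may also assume $\max_k|\hat r_k(\mu_k)|\le2\sqrt L$.

Let $y_i(u)=\hat X_i(u)/(\sigma_k\sqrt{N_k})$. In the window, the Euclidean distance from $y(u)$ to $\tilde\xi^+$ is $O(\sqrt{L/\nu})$. Together with (12), this gives
$$\sum y_i(u)^2=1+O(\eta),\qquad\max_i|y_i(u)|\le Cb,\qquad-\sum y_i'(u)=\{1+O(\eta)\}/s_k .$$
Consequently $\ell_{y(u)}''(\lambda)=-1+O(\eta)$ for $|\lambda|$ up to any fixed multiple of $\sqrt L$.

Since $\ell_{y(\mu_k)}(\pm\sqrt L)\le2L$, we have $|\sum y_i(\mu_k)|\le C\sqrt L$. By linearity in $u$, a bound of the same order holds throughout the window. The maximizer $\hat\lambda(u)$ of $\ell_{y(u)}$ is therefore an interior point with $|\hat\lambda|\le C\sqrt L$. It is smooth in $u$ by the implicit function theorem.

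Expanding $\ell_{y(u)}(0)=0$ around $\hat\lambda$ gives $\hat r_k(u)=\hat\lambda\{1+O(\eta)\}$. So $\hat r_k$ is continuous on the window and vanishes at no more than one point. Elsewhere, the envelope theorem gives
$$\hat r_k'(u)=\frac{\hat\lambda}{\hat r_k(u)}\sum_i\frac{y_i'(u)}{1+\hat\lambda y_i(u)}=-\frac{1+O(\eta)}{s_k},$$
because all $y_i'$ are nonpositive. Integration proves (4). At the two ends of the window $|\hat r_k|\ge(3-o(1))\sqrt L$, and monotonicity gives the last assertion. □

### A.5 Proofs of Corollaries 5.3 and 5.4

**Corollary 5.3.** Part (i) is a case of (2), and the lengths in part (ii) follow from Theorem 5.2. All the $\mathcal C_k$ cover when $|\hat r_0(\mu_0)|\le z$ and $\max_{k\ge1}|\hat r_k(\mu_k)|\le\sqrt{2L}$. Since $K\bar\Phi(\sqrt{2L})\to0$, this event has probability tending to $1-\alpha$.

Conversely, fix $\epsilon>0$ and work on the event of Theorem 5.2. Suppose that $\hat r_0(\mu_0)>z+\epsilon$ and all $\mathcal C_k$ cover. By (4), every $u_0\in I_0(z)$ exceeds $\mu_0+\epsilon s_0/2$. So every $I_k(\sqrt{2L})$, $k\ge1$, contains a point exceeding $\mu_k+\epsilon s_0/2$. By (4) again,
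$$\min_{k\ge1}\hat r_k(\mu_k)\ge-\sqrt{2L}+c\epsilon .$$
This event has vanishing probability by (2), since $K\bar\Phi(\sqrt{2L}-c\epsilon)\to\infty$. The case $\hat r_0(\mu_0)<-z-\epsilon$ is symmetric. Letting $\epsilon\downarrow0$ completes the proof. □

**Corollary 5.4.** Let $\Xi_k=(\hat\mu_k-\mu_k)/s_k$. Since $\hat r_k(\hat\mu_k)=0$, Theorem 5.2 gives
$$\max_k|\Xi_k-\hat r_k(\mu_k)|=O_p\{(\delta_n+\rho_n)\sqrt L\}=o_p(L^{-1/2}).$$
By Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1), moving all faces of a rectangle by $h$ changes its standard Gaussian probability by at most $Ch\sqrt L$. Hence (2) holds for $\Xi$.

Now fix a rectangle for the contrasts $s_k\Xi_k-s_0\Xi_0$. Let $F^+(g)$ and $F^-(g)$ be the Gaussian probabilities that all its upper constraints, respectively all its lower constraints, hold given $G_0=g$. These functions are continuous and monotone. Cut the line into $O(1/\epsilon)$ intervals on which each varies by at most $\epsilon$.

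When $\Xi_0$ is restricted to one such interval, the contrast event lies between two rectangles for $\Xi$. Their Gaussian probabilities differ by at most $2\epsilon$ times the Gaussian mass of the interval. Summing bounds the error by $2\epsilon+o(1)/\epsilon$, uniformly over rectangles. Let $\epsilon\downarrow0$. □

### A.6 Proof of Theorem 5.5

**Parts (a) and (c).** For $k\ge1$, let $f_k$ satisfy $E[f_k\mid D=k,W]=0$ and $|f_k|\le\eta\le1/2$. For $\chi\in\{-1,1\}^K$, let $P_\chi$ have density $1+\chi_kf_k$ on arm $k\ge1$ and density 1 on the control. The law of $(D,W)$ is unchanged.

Condition on the assignments and put $\vartheta_k^2=N_kE_kf_k^2$. For $|y|\le\eta$ we have $\log(1+y)\ge y-y^2/\{2(1-\eta)\}$. By Jensen's inequality, the testing affinity in arm $k$ satisfies
$$\mathfrak a_k:=E\min_\pm\prod_{i:D_i=k}\{1\pm f_k(Z_i)\}\ge\exp\Big\{-\vartheta_k-\frac{\vartheta_k^2}{2(1-\eta)}\Big\}.$$
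Under the uniform prior on $\chi$ the posterior is a product. The conditional probability of recovering all signs is therefore at most
$$\prod_k(1-\mathfrak a_k/2)\le\exp\Big(-\sum_k\mathfrak a_k/2\Big).$$

For (a), pass to a subsequence with $\nu\le CL$. Let $Y$ be uniform on $\{-1,1\}$ and take $f_k=tY$ with $t\le1/2$, so that $\theta_k=\chi_kt$. At least $K/2$ arms have $N_k\le2\nu$. For a small fixed $t$, these arms have
$$\mathfrak a_k\ge\exp(-1-2t^2N_k)\ge e^{-1}K^{-1/2}.$$
So the probability of recovering all signs tends to zero. An estimator whose errors are all less than $t$ would recover them, which proves (a).

For (c), take
$$f_k=\frac{(1-\epsilon)\sqrt{2L}\;w_k(Y-m_k)}{\{n\pi_k\mathrm{Var}_k(w_k(Y-m_k))\}^{1/2}}.$$
Then $\eta=O(\sqrt{L/\nu})\to0$, and direct calculation gives $\theta_k(P_\chi)=\theta_k(P)+\chi_k(1-\epsilon)\sqrt{2L}\,s_k$. With probability tending to one, $N_k/(n\pi_k)=1+o(1)$ uniformly in $k$. Then $\mathfrak a_k\ge K^{-(1-\epsilon)^2+o(1)}$ and $\sum_k\mathfrak a_k\to\infty$. The conclusion follows as in (a).

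**Part (b).** Suppose that $\sqrt L\,\nu^{1/q-1/2}\ge c_1>0$ along a subsequence, and fix a small $\eta>0$. Define two outcome laws.

- Type 0 is uniform on $\{-1,1\}$ and has mean 0.
- Type 1 equals $(\nu/\eta)^{1/q}$ with probability $\eta/\nu$ and is otherwise uniform on $\{-1,1\}$. Its mean is $h=(\eta/\nu)^{1-1/q}$.

Both are allowed in $\mathcal P_q$ for large $n$. Give the control type 0. Draw the other types independently, with probabilities $\varpi_0,\varpi_1$ satisfying $\varpi_1/\varpi_0=e^{4\eta}$.

Call an arm *clean* if all its outcomes are $\pm1$. Given the data, the types are independent. With probability tending to one, all $N_k\le2\nu$. On that event, a clean arm has posterior odds $e^{4\eta}(1-\eta/\nu)^{N_k}\ge1$ in favor of type 1.

Choose $y$ with $K\bar\Phi(y)=1$, so that $y\sim\sqrt{2L}$. Put $d=c\sqrt\nu\,h$, where $c$ is the responsiveness constant, and note that $d\to0$. Among arms $k\ge1$, define
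$$\mathcal S=\{\text{clean arms with }g_k(0)<-y\},$$
$$A_0=\{\text{all type 0 arms have }g_k(0)\ge-y\},\qquad A_1=\{\text{all type 1 arms have }g_k(h)\ge-y-d\}.$$

Type 0 arms are always clean, so $A_0$ is the event that all arms in $\mathcal S$ have type 1. On the responsiveness event, $k\in\mathcal S$ implies $g_k(h)<-y-d$. So $A_1$ then requires all arms in $\mathcal S$ to have type 0. The bound on the posterior odds yields
$$P(A_1)\le E\,2^{-|\mathcal S|}+o(1)\le P(A_0)+o(1). \tag{16}$$

Given the types, $A_0$ and $A_1$ are rectangle events for $(g_k(\mu_k))$. The assumed uniform Gaussian limit and the inequality $\bar\Phi(y+d)\le e^{-dy}\bar\Phi(y)$ give
$$P(A_0)=e^{-\varpi_0}+o(1),\qquad P(A_1)\ge\exp(-\varpi_1e^{-dy})+o(1).$$
For large $n$ in the subsequence, $dy\ge cc_1\eta^{1-1/q}$. This exceeds $5\eta$ when $\eta$ is small. Then $\varpi_1e^{-dy}\le\varpi_0e^{-\eta}$, which contradicts (16). □

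### A.7 Proof of Proposition 5.6

Theorem 5.1 with $q=\infty$ gives (2) for the roots. Pass to a subsequence with $L^3\ge c\nu$. With probability tending to one, $N_k\asymp\nu$ and the arm sample means are $1/4+o(1)$, uniformly in $k$.

Consider an arm with sample mean $1/4-h$, where $h>0$. Its oracle scores are proportional to $\mathbf 1\{D_i=k\}(Y_i-1/4)$. Centering only decreases their sum of squares, so
$$t_k^2\ge\frac{N_kh^2}{3/16-h/2}\ge\frac{16}3N_kh^2\Big(1+\frac83h\Big).$$
Empirical likelihood here coincides with the binomial likelihood, so
$$\hat r_k(1/4)^2=2N_k\int_{1/4-h}^{1/4}\frac{u-1/4+h}{u(1-u)}\,du=\frac{16}3N_kh^2\Big(1+\frac89h+O(h^2)\Big).$$
Both statistics are negative. Comparing the two displays gives
$$t_k\le\hat r_k(1/4)-c\,\hat r_k(1/4)^2/\sqrt\nu .$$

Let $K\bar\Phi(y)=1$. Since $y^3\ge c\sqrt\nu$, there is $c'>0$ such that $\hat r_k(1/4)<-y+c'/y$ implies $t_k<-y$. Also $K\bar\Phi(y-c'/y)\to e^{c'}$. By (2),
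$$P\Big(\min_{k\ge1}t_k\ge-y\Big)\le\exp(-e^{c'})+o(1),$$
whereas the Gaussian probability of this rectangle tends to $e^{-1}$. □
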